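# Sharp Error Bounds for Hadamard Compression of Shift-Invariant Kernel Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature map TEFM-S of Chen, Yang, King and Lyu compresses the random Fourier features of $n$ points to $l$ features with one subsampled randomized Hadamard transform. Its stated spectral error $O(n/l)$ disregards a factor $\log l$, which general matrices do incur. We prove that, for any matrix with rows $F_i$ and any Hadamard matrix of order $n>l$, the compression error is at most $(1+o(1))\mu$ with high probability as $l\to\infty$, where $\prod_i(1-\|F_i\|^2/\mu)=(1-l/n)^n$. For the Walsh transform we construct matching examples with $u$ unit rows, for every power of two $u\le n$ with $l\le\min\{n,u\ln u\}/2$.

Sine–cosine features have unit rows, so TEFM-S started from $\omega(l^2)$ of them has kernel error at most $(1+o(1))n/l$. No map with $l$ features has a better worst-case constant when $n/l\to\infty$ and the kernel vanishes at infinity. For unit rows, any fixed set of Hadamard columns with coherence $o(1/\log^2 l)$ gives the same bound, whereas coherence $O(1/\log l)$ can bring the logarithm back.

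## 1 Introduction

Random feature maps replace an $n\times n$ kernel matrix $K$ by a product $FF^T$ with $F\in\mathbb R^{n\times d}$. Since training becomes expensive when $d$ is large, [Chen et al., 2015] compress $F$ to $G\in\mathbb R^{n\times l}$ with a randomized range finder. Their faster algorithm, TEFM-S, uses a subsampled randomized Hadamard transform (SRHT). Their Theorem 2 states that $\|K-GG^T\|=O(n/l)$ when $d=\Omega(l^2)$.

The proof takes $l$ of order $k\log k$ for a target rank $k$ and then treats $\log k$ as a constant. Even at face value it gives only $O(n\log l/l)$. To our knowledge, this is also the best bound that later work provides for all $n$ and $l$. The logarithm cannot be dismissed, because the SRHT needs it on some inputs [Tropp, 2011].

In this paper, we determine how far this bound can be improved. The answer depends on the lengths of the rows of $F$. For $F\ne0$ and $1\le l<n$, let $\mu(F,l)$ be the unique $\mu>\max_i\|F_i\|^2$ with
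$$\prod_{i=1}^n\Big(1-\frac{\|F_i\|^2}{\mu}\Big)=\Big(1-\frac ln\Big)^n.\tag{1}$$
Our contributions are as follows. All asymptotics are for $l\to\infty$, and $n$ is the order of the Hadamard matrix.

- First, we bound the compression error by $(1+o(1))\mu(F,l)$ with high probability, whatever the rank and spectrum of $F$ and the ratio $n/l$ (Theorem 1). With $d/l^2\to\infty$ sine–cosine features, TEFM-S therefore has error at most $(1+o(1))n/l$ (Theorem 2).
- Second, we prove a matching lower bound for the Walsh transform (Theorem 4). Let $u\le n$ be a power of two with $l\le\min\{n,u\ln u\}/2$. Over matrices with $\|F_i\|\le1$ and $\|F\|_F^2\le u$, the worst-case error is
$$\frac{1+o(1)}{1-(1-l/n)^{n/u}}.\tag{2}$$
This formula covers the transition from no loss over $\|F\|_F^2/l$ to a logarithmic loss.
- Third, we show that random signs alone suffice for unit rows, if the fixed columns have coherence $o(1/\log^2l)$ (Theorem 3). An example shows that coherence $O(1/\log l)$ is not enough (Theorem 5).

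Section 2 reviews earlier work. Section 3 proves the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|z\|_M^2=z^TMz$. The semidefinite order is $\preccurlyeq$. We put $\Lambda(x)=-\ln(1-x)$. On $[0,1)$ this function is convex and satisfies $x\le\Lambda(x)\le x/(1-x)$.

## 2 Related Work

We first recall the features to be compressed, and then discuss what is known about Hadamard sketches.

### 2.1 Random Fourier Features

Let $k(x-y)$ be a real, continuous, positive definite kernel with $k(0)=1$. The method of [Rahimi and Recht, 2007] draws $d/2$ independent frequencies $z_s$ from its spectral measure and sets
$$F_i=\sqrt{2/d}\,\big(\cos z_s^Tx_i,\ \sin z_s^Tx_i\big)_{s\le d/2}.\tag{3}$$
Each entry of $FF^T$ is an unbiased average of $d/2$ cosines, so $\mathbb E\|K-FF^T\|_F^2\le2n^2/d$. To analyze the compression step, [Chen et al., 2015] use only $\|F\|_F^2=n$. We use the stronger fact that every row has length one.

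### 2.2 Hadamard Sketches

The SRHT range finder is analyzed in [Halko et al., 2011; Tropp, 2011]. The bounds of [Cohen et al., 2016] give compression error $O(\|F\|_F^2\log l/l)$. The coupon-collector example of [Tropp, 2011] shows that a logarithm is needed in general, and our Theorem 4 refines that example.

The logarithm can be removed by changing the sketch, for example with sparse mixing [Camaño et al., 2025] or a second randomized transform [Yang, 2026a]. Conditions under which sketches reach Gaussian accuracy are studied in [Yang, 2026b]. Limiting spectral laws for the SRHT [Lacotte et al., 2020] do not exclude a single lost direction, which would determine the spectral error. Universality bounds [Brailovskaya and van Handel, 2024] need summands that are small by powers of a logarithm, and this fails when $n=O(l)$. Fixed matrices with random signs are used for norm preservation in [Ailon and Liberty, 2009; Krahmer and Ward, 2011].

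Our proof borrows two ideas. One is to treat a random matrix as a multiplication operator on low-degree polynomials, as in [Bandeira et al., 2026]; see also [Heidary, 2026]. The other is the recursion $M\mapsto M-M^2/(\sigma+\operatorname{Tr}M)$. It appears, with a related trace-logarithm formula, in approximations to Gaussian process learning curves [Sollich, 1999], and with $\sigma=0$ in randomly pivoted Cholesky [Chen et al., 2025].

## 3 Hadamard-Compressed Feature Map

In this section, we describe the algorithm and bound its compression error. We then apply the bound to kernels and reduce the randomness that it needs.

### 3.1 Method and Algorithm

Let $H\in\{\pm1\}^{n\times n}$ satisfy $HH^T=nI$. The Walsh matrix is the case $H_{xc}=(-1)^{x\cdot c}$, indexed by binary strings in their natural order.

**Algorithm 1: TEFM-S** [Chen et al., 2015]

1. Build $F$ by Eq. (3).
2. Draw $D=\operatorname{diag}(\xi_1,\dots,\xi_n)$ with independent uniform signs and, independently, a uniform $l$-subset $S$ of the columns of $H$. Put $\Theta=DH_S$.
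3. Compute a QR decomposition $QR=Y$ of $Y=F^T\Theta$.
4. Return $G=FQ$.

For arbitrary $F$ and $\Theta$, define the *compression error*
$$\operatorname{err}(F,\Theta)=\max\{\|Fx\|^2:\ \|x\|\le1,\ \Theta^TFx=0\}=\|F(I-YY^\dagger)F^T\|.$$
Then $\|FF^T-GG^T\|\le\operatorname{err}(F,\Theta)$, with equality if $Y$ has rank $l$. The same quantity is the spectral error of the Nyström approximation of $FF^T$ with test matrix $\Theta$.

### 3.2 Compression Error Analysis

We rely on three known inequalities.

**Proposition 1.** [O'Donnell, 2014] *A real polynomial $\phi$ of degree at most $p$ in independent uniform signs satisfies $\|\phi\|_{L^r}\le(r-1)^{p/2}\|\phi\|_{L^2}$ for $r\ge2$.*

**Proposition 2.** [Burkholder, 1973] *For $r\ge2$, martingale differences $c_1,\dots,c_N$ with conditional variances $V_s$ satisfy*
$$\mathbb E\Big|\sum c_s\Big|^r\le C_r\Big[\mathbb E\Big(\sum V_s\Big)^{r/2}+\sum\mathbb E|c_s|^r\Big].$$
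*In particular, $\|\sum c_s\|_{L^r}\le C_r'\sqrt N\max_s\|c_s\|_{L^r}$.*

**Proposition 3.** [Tropp, 2015] *Let $S_s$ be independent centered symmetric matrices with $\|S_s\|\le L$ and $\sum\mathbb ES_s^2\preccurlyeq V$. For $x\ge\sqrt{\|V\|}+L/3$,*
$$\mathbb P\Big\{\Big\|\sum S_s\Big\|\ge x\Big\}\le\frac{8\operatorname{Tr}V}{\|V\|}\exp\Big(\frac{-x^2/2}{\|V\|+Lx/3}\Big).$$

Throughout this section, $\delta\in(0,1/2]$ and $\theta=1-\delta$. We take $\Delta=\operatorname{diag}(t_i)$ with $0<t_i\le\theta$ and put $W=\Delta(I-\Delta)^{-1}$, so that $\Delta^{-1}=I+W^{-1}$. For a symmetric matrix $E$ with nonnegative entries, define
$$q(\xi)=\sum_{i,j}E_{ij}\sqrt{t_it_j}\,\xi_i\xi_j,\qquad \gamma(E)^2=\mathbb Eq^2=\Big(\sum_it_iE_{ii}\Big)^2+2\sum_{i\ne j}t_it_jE_{ij}^2.$$

The first lemma uses only the signs. It reduces the problem to two deterministic inequalities about the columns.

**Lemma 1.** *Fix $X\in\mathbb R^{n\times N}$, $\sigma>0$, $\beta\ge1$, $\eta\ge0$ and $E$ as above. Put $\omega(z)=\eta\|z\|_1^2+\sum_{i,j}E_{ij}|z_i||z_j|$. Suppose that for all $z,h\in\mathbb R^n$ and $g=z+h$,*
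$$\|g\|^2-\|X^Tg\|^2/\sigma\le\|h\|_{\Delta^{-1}}^2+\omega(z),\tag{4}$$
$$\|X^Tg\|^2/\sigma\le\beta\big(\|z\|^2+\|h\|_{\Delta^{-1}}^2+\omega(z)\big).\tag{5}$$
*Let $p\ge2$ be even with $4\eta p^2/\delta+8p\gamma(E)\le\delta/2$. If $\lambda>0$ and $\|F_i\|^2\le\theta^2\lambda t_i$ for all $i$, then*
$$\mathbb P\{\operatorname{err}(F,DX)>\lambda\}\le\operatorname{Tr}(\Delta)\exp\big(-\delta^2p/(10\beta)\big).$$
*This remains true if the signs are only $2p$-wise independent.*

*Proof.* Put $U=F(\theta\lambda I+\delta F^TF)^{-1/2}$. Then $\|U\|^2\le1/\delta$, and the rows of $U$ satisfy $\|u_i\|^2\le\theta t_i$. Define
$$Z=U^TU-U^TDXX^TDU/\sigma.$$
Suppose $Z\preccurlyeq I$, $\|x\|\le1$ and $X^TDFx=0$. Testing $Z$ on $(\theta\lambda I+\delta F^TF)^{1/2}x$ gives $\|Fx\|^2\le\theta\lambda+\delta\|Fx\|^2$, so $\|Fx\|^2\le\lambda$. It therefore suffices to bound the probability that $Z\preccurlyeq I$ fails.

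*Step 1: splitting the coefficients.* Write $\xi_T=\prod_{i\in T}\xi_i$. Let $v(\xi)=\sum_{|T|\le p}v_T\xi_T$ be a vector-valued polynomial with $\sum\|v_T\|^2=1$, and set $v_T=0$ for $|T|>p$. The coefficient $g_T$ of $\xi_T$ in $DUv$ has entries $g_T(i)=u_i^Tv_{T\triangle\{i\}}$. By Parseval's identity, $\sum\|g_T\|^2\le1/\delta$ and
$$\mathbb E\,v^TZv=\sum_T\big(\|g_T\|^2-\|X^Tg_T\|^2/\sigma\big).\tag{6}$$
Let $P_T=\sum_{j\in T}u_ju_j^T/t_j$ and $B_T=P_T(P_T+\theta I)^{-1}$. The matrix $B_T$ is a contraction of rank at most $|T|$. We split $g_T=z_T+h_T$ as follows. For $i\in T$, put $h_T(i)=0$. For $i\notin T$, put
$$z_T(i)=u_i^TB_Tv_{T\cup\{i\}},\qquad h_T(i)=\theta\,u_i^T(P_T+\theta I)^{-1}v_{T\cup\{i\}}.$$

*Step 2: the part $h$.* For $i\notin T$ and $T'=T\cup\{i\}$, the Sherman–Morrison formula gives $(P_T+\theta I)^{-1}u_i=c\,(P_{T'}+\theta I)^{-1}u_i$, where
$$c=1+u_i^T(P_T+\theta I)^{-1}u_i/t_i\in[1,2].$$
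We group the terms by $T'$ and use $x/(x+\theta)^2\le1/(4\theta)$ for $x\ge0$. This yields
$$\sum_T\|h_T\|_{\Delta^{-1}}^2\le4\theta^2\sum_{T'}v_{T'}^TP_{T'}(P_{T'}+\theta I)^{-2}v_{T'}\le\theta.$$

*Step 3: the part $z$.* By Cauchy–Schwarz,
$$\sum_T\Big(\sum_{i\in T}|z_T(i)|\Big)^2\le(p+1)\sum_T\|Uv_T\|^2\le\frac{p+1}\delta,$$
$$\sum_T\Big(\sum_{i\notin T}|z_T(i)|\Big)^2\le\sum_{|T|<p}\|UB_T\|_F^2\sum_{i\notin T}\|v_{T\cup\{i\}}\|^2\le\frac{(p-1)p}\delta.$$
Hence $\sum\|z_T\|_1^2\le4p^2/\delta$.

We also have $|z_T(i)|\le\sqrt{t_i}\,\|v_{T\triangle\{i\}}\|$. With $\phi=\sum\|v_T\|\xi_T$, Hölder's inequality and Proposition 1 give
$$\sum_T\sum_{i,j}E_{ij}|z_T(i)||z_T(j)|\le\mathbb E(q\phi^2)\le\|q\|_{L^{p+1}}\|\phi\|_{L^{2+2/p}}^2\le p\gamma(E)(1+2/p)^p.$$
Since $(1+2/p)^p\le8$, we conclude that $\sum\omega(z_T)\le\delta/2$. Moreover, $\sum\|z_T\|^2\le2\sum(\|g_T\|^2+\|h_T\|^2)\le2/\delta+2$.

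*Step 4: the tail bound.* With $b=4\beta/\delta$, Eqs. (4)–(6) now give
$$-b\le\mathbb E\,v^TZv\le1-\delta/2.$$
Let $\Psi=(Z+bI)/(1+b)$. Multiplication by $\Psi$, compressed to the polynomials of degree at most $p$, is self-adjoint with spectrum in $[0,1-\delta^2/(10\beta)]$. As $\Psi$ has degree at most two, its first $p/2$ applications to a constant vector stay in this space. Applying this to each $u_i$ gives
$$\mathbb E\|U\Psi^{p/2}\|_F^2\le\operatorname{Tr}(\Delta)\big(1-\delta^2/(10\beta)\big)^p.$$
The left side is the mean of a polynomial of degree at most $2p$, so it is unchanged under $2p$-wise independence.

If $Z$ has a unit eigenvector $y$ with eigenvalue above one, then $\|Uy\|^2\ge y^TZy>1$, and so $\|U\Psi^{p/2}y\|>1$. Markov's inequality completes the proof. □

To verify Eq. (4), we approximate $z$ by a combination of the columns. For any $w\in\mathbb R^N$ and $e=Xw-z$,
$$\|g\|^2-\|X^Tg\|^2/\sigma\le\|h\|_{\Delta^{-1}}^2+\big[\|e\|_W^2+\sigma\|w\|^2-\|z\|^2-2e^Tz\big].\tag{7}$$
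This follows by combining three facts:
$$\|X^Tg\|^2/\sigma\ge2(z+e)^Tg-\sigma\|w\|^2,\qquad 2e^Th\ge-\|e\|_W^2-\|h\|_{W^{-1}}^2,$$
$$2z^Tg=\|g\|^2+\|z\|^2-\|h\|^2.$$
The second lemma constructs a suitable $w$. It is the source of the product in Eq. (1).

**Lemma 2.** *Let the columns $\chi_1,\dots,\chi_N$ of $X$ be independent random vectors in $\{\pm1\}^n$ with $\mathbb E\chi_s\chi_s^T=I$. Suppose $\sum_i\Lambda(t_i)\le\theta N$ and $N\ge N_0(\delta)$, and put $\sigma=\delta N/2$. Then there is a symmetric matrix $A$, depending on $X$, such that for all $z,h$ and $g=z+h$,*
$$\|g\|^2-\|X^Tg\|^2/\sigma\le\|h\|_{\Delta^{-1}}^2+z^TAz.$$
*For every $r\ge2$, each entry of $A$ has $L^r$ norm at most $C(\delta,r)/\sqrt N$.*

*Proof.* Constants $C$ depend only on $\delta$ and $r$. We have $\|W\|\le1/\delta$ and $\operatorname{Tr}W\le N/\delta$. Define deterministic diagonal matrices by
$$M_0=W,\qquad b_s=\sigma+\operatorname{Tr}M_{s-1},\qquad M_s=M_{s-1}-M_{s-1}^2/b_s.$$
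For large $N$ they are positive definite, with $M_{s-1}/2\preccurlyeq M_s\preccurlyeq M_{s-1}$ and $\sigma\le b_s\le CN$.

*Step 1: the matrix $\Xi=M_N^{-1}-W^{-1}$ satisfies $\Xi\succcurlyeq I$.* Let $\alpha_s=\sum_{j\le s}1/b_j$. Since $M_s^{-1}\succcurlyeq M_{s-1}^{-1}+I/b_s$, we have $M_s^{-1}\succcurlyeq W^{-1}+\alpha_sI$. Hence $b_{s+1}\le L(\alpha_s)$ for the decreasing function
$$L(\alpha)=\sigma+\operatorname{Tr}W(I+\alpha W)^{-1}.$$
Suppose $\alpha_N<1$. Comparing a left Riemann sum of mesh at most $1/\sigma$ with its integral gives
$$N=\sum_sb_s(\alpha_s-\alpha_{s-1})\le\int_0^1L+\frac{L(0)}\sigma\le\sigma+\sum_i\Lambda(t_i)+1+\frac2{\delta^2}.$$
The right side is at most $(1-\delta/2)N+1+2/\delta^2$, a contradiction for large $N$. Thus $\alpha_N\ge1$.

*Step 2: the coefficients.* Given $z$, put $\zeta=\Xi^{-1}z$ and $y_N=M_N^{-1}\zeta$. For $s=N,\dots,1$, set
$$w_s=\chi_s^TM_{s-1}y_s/b_s,\qquad y_{s-1}=y_s-w_s\chi_s.$$
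These quantities are linear in $z$, and $y_s$ depends only on the columns after $\chi_s$.

Let $\mathbb E_s$ average over $\chi_s$ alone, and let $c_s=w_s\chi_s-\mathbb E_s(w_s\chi_s)$. Since $\mathbb E_s(w_s\chi_s)=M_{s-1}y_s/b_s$, we get $M_{s-1}y_{s-1}=M_sy_s-M_{s-1}c_s$. Therefore
$$M_sy_s=\zeta-\sum_{j>s}M_{j-1}c_j.\tag{8}$$
As $Xw=y_N-y_0$, it follows that
$$e=Xw-z=\sum_sW^{-1}M_{s-1}c_s,\qquad y_0=W^{-1}\zeta-e.$$

The entries of $\chi_s$ are signs, so $\chi_s^TM_{s-1}\chi_s=\operatorname{Tr}M_{s-1}$. Expanding the square gives
$$\|y_{s-1}\|_{M_{s-1}}^2+\sigma w_s^2=\|y_s\|_{M_{s-1}}^2-b_sw_s^2=\|y_s\|_{M_s}^2+b_s(\mathbb E_sw_s^2-w_s^2).$$
Summing over $s$ and substituting for $y_0$ and $y_N$, we obtain
$$\|e\|_W^2+\sigma\|w\|^2=z^T\Xi^{-1}z+2\zeta^Te+\sum_sb_s(\mathbb E_sw_s^2-w_s^2).$$
By Step 1 and Eq. (7), the required inequality holds for the quadratic form
$$z^TAz=\sum_s\Big[2(\zeta-z)^TW^{-1}M_{s-1}c_s+b_s(\mathbb E_sw_s^2-w_s^2)\Big].\tag{9}$$

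*Step 3: the moments.* Fix $z$ with $\|z\|_1\le2$, so that $\|\zeta\|_1\le2$. Let $\nu_s=\mathbb E|b_sw_s|^{2r}$. For fixed $s$, Eq. (8) gives
$$b_sw_s=\chi_s^TM_{s-1}M_s^{-1}\zeta-\sum_{j>s}\big(w_j\Gamma_j-\mathbb E_j(w_j\Gamma_j)\big),\qquad\Gamma_j=\chi_s^TM_{s-1}M_s^{-1}M_{j-1}\chi_j.$$
The first term has absolute value at most $4$. The diagonal matrix inside $\Gamma_j$ lies between $0$ and $2W$. Hence $|\Gamma_j|\le CN$ and $\mathbb E_s\Gamma_j^2=\mathbb E_j\Gamma_j^2\le CN$.

Conditionally on $\chi_s$, the sum is a martingale in decreasing $j$. By Hölder's inequality,
$$\Big(\sum_{j>s}\mathbb E_jw_j^2\Gamma_j^2\Big)^r\le\Big(\sum_{j>s}\mathbb E_j\Gamma_j^2\Big)^{r-1}\sum_{j>s}\mathbb E_j|w_j|^{2r}\Gamma_j^2.$$
Both terms in Proposition 2, applied with exponent $2r$, are therefore at most $CN^{2r-2}\sum_{j>s}\mathbb E|w_j|^{2r}\Gamma_j^2$. For $j>s$, the coefficient $w_j$ does not depend on $\chi_s$. Averaging over $\chi_s$ first and using $b_j\ge\delta N/2$, we find
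$$\nu_s\le C+\frac CN\sum_{j>s}\nu_j.$$
Backward induction gives $\nu_s\le C(1+C/N)^N$, and so $\|w_s\|_{L^{2r}}\le C/N$.

The summands in Eq. (9) are thus martingale differences, in decreasing $s$, of $L^r$ norm at most $C/N$. Proposition 2 gives $\|z^TAz\|_{L^r}\le C/\sqrt N$. Taking $z$ to be the sum and the difference of two coordinate vectors bounds every entry of $A$. □

We can now prove the main upper bound.

**Theorem 1.** *For $\varepsilon\in(0,1)$ and $a\ge1$ there is $C=C(\varepsilon,a)$ with the following property. For every Hadamard matrix of order $n$, every $1\le l<n$ and every fixed nonzero $F\in\mathbb R^{n\times d}$, with probability at least $1-Cl^{-a}$,*
$$\operatorname{err}(F,\Theta)\le(1+\varepsilon)\,\mu(F,l).$$

*Proof.* Choose $\delta$ with $\theta^{-4}\le1+\varepsilon$, and write $\mu=\mu(F,l)$. By enlarging $C$, we may assume that $l$ is large. Put $N=\lceil n\Lambda(\theta l/n)\rceil$, so that $\theta l\le N\le l/\delta+1$.

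Generate $S$ by drawing independent uniform columns of $H$ until $l$ distinct ones appear. Let $X$ consist of the first $N$ terms of this infinite sequence of draws. The expected number of distinct columns in $X$ is
$$n\big(1-(1-1/n)^N\big)\le n\big(1-\exp(-N/n)\big)+1\le\theta l+2.$$
By the bounded differences inequality, this number exceeds $l$ with probability at most $\exp(-2(\delta l-2)^2/N)$. Otherwise every column of $X$ belongs to $H_S$, and $\operatorname{err}(F,\Theta)\le\operatorname{err}(F,DX)$.

Set $t_i=\theta^2\|F_i\|^2/\mu$. By Eq. (1), the numbers $\Lambda(\|F_i\|^2/\mu)$ have average $\Lambda(l/n)$. The function $y\mapsto\Lambda(\theta\Lambda^{-1}(y))=-\ln(\delta+\theta\exp(-y))$ is concave. Convexity of $\Lambda$, followed by Jensen's inequality, gives
$$\sum_i\Lambda(t_i)\le\theta\sum_i\Lambda(\theta\|F_i\|^2/\mu)\le\theta n\Lambda(\theta l/n)\le\theta N.$$
Delete the zero rows of $F$ and the corresponding rows of $X$, which does not change the error. Lemma 2 now applies. We use it with $r=4a+8$.

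The entries of $A'=XX^T/N-I$ also have $L^r$ norm at most $C/\sqrt N$. Put $\eta=N^{-1/4}$. Let $E_{ij}=|A_{ij}|+|A'_{ij}|$ when this sum exceeds $\eta$, and $E_{ij}=0$ otherwise. Both $|z^TAz|$ and $|z^TA'z|$ are then at most $\omega(z)$, so Eq. (4) holds. Furthermore,
$$\mathbb EE_{ij}^2\le C\eta^{2-r}N^{-r/2},\qquad\mathbb E\gamma(E)^2\le3(\operatorname{Tr}\Delta)^2\max_{i,j}\mathbb EE_{ij}^2\le CN^{3/2-r/4}.$$
Hence $\gamma(E)\le\eta$ except with probability $CN^{-a}$.

For Eq. (5), we start from
$$\|X^Tg\|^2\le2N\big(\|z\|^2+\omega(z)\big)+2\|\Delta^{1/2}X\|^2\|h\|_{\Delta^{-1}}^2.$$
Apply Proposition 3 to $S_s=\Delta^{1/2}\chi_s\chi_s^T\Delta^{1/2}-\Delta$, with $L=N$ and $V=N^2(\Delta+\Pi)$ for any rank-one orthogonal projection $\Pi$. It gives $\|\Delta^{1/2}X\|^2\le CN\ln N$ except with probability $CN^{-a}$. Thus Eq. (5) holds with $\beta=C\ln N$.

Finally, condition on such an $X$ and apply Lemma 1 with $p=2\lceil\ln^3N\rceil$ and $\lambda=\mu/\theta^4$. Its failure probability is at most $N\exp(-\ln^2N/C)$. A union bound finishes the proof. □

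Eq. (1) and the bounds on $\Lambda$ give $l\le\|F\|_F^2/(\mu-\max_i\|F_i\|^2)$. A simpler form of the bound is therefore
$$\mu(F,l)\le\|F\|_F^2/l+\max_i\|F_i\|^2.\tag{10}$$

### 3.3 Impact on Kernel Approximation

**Theorem 2.** *Let $K$ be the matrix of a kernel as in Section 2.1 on any $n$ points, where $n>l$ is the order of a Hadamard matrix. Run Algorithm 1 with an even $d\ge l$. For $\varepsilon\in(0,1)$ and $a\ge1$, with probability at least $1-C(\varepsilon,a)l^{-a}-8l^2/(\varepsilon^2d)$,*
$$\|K-GG^T\|\le(1+\varepsilon)\,n/l.$$
*For other $n>l$, padding $F$ with zero rows gives the same statement with $n/l+1$ in place of $n/l$.*

*Proof.* All rows in Eq. (3) have length one, so $\mu(F,l)=n/l$. After padding, Eq. (10) gives $\mu\le n/l+1$. Apply Theorem 1 with $\varepsilon/2$, conditionally on $F$. By Markov's inequality, $\|K-FF^T\|_F\le\varepsilon n/(2l)$ except with probability $8l^2/(\varepsilon^2d)$. The triangle inequality gives the result. □

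**Remark.** The random-phase features also allowed in [Chen et al., 2015] satisfy $\|F_i\|^2\le2$. For them $\mu\le2n/l$, so their compression error has no logarithm either.

### 3.4 Randomness Analysis

For unit rows, the set $S$ need not be random. Define the *coherence* of $X=H_S$ as $\max_{i\ne j}|(XX^T)_{ij}|/l$.

**Theorem 3.** *For $\varepsilon\in(0,1)$ and $a\ge1$ there are $c,C>0$ with the following property. Let $X$ consist of $l\ge2$ fixed distinct columns of a Hadamard matrix of order $n$, with coherence at most $c/\ln^2l$. For every fixed $F$ with rows of length at most one,*
$$\mathbb P\{\operatorname{err}(F,DX)>(1+\varepsilon)n/l\}\le l^{-a}.$$
*The signs need only be $\lceil C\ln l\rceil$-wise independent.*

*Proof.* Let $\eta_0$ be the coherence and $\rho=l/n$. Choose $\delta$ with $\theta^{-3}\le1+\varepsilon$, and put $t_i=\theta\rho$ and $\sigma=\delta l$. The matrix $P=XX^T/l=I+A'$ satisfies $P^2=P/\rho$ and $|z^TA'z|\le\eta_0\|z\|_1^2$.

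Take $w=X^Tz/l$ in Eq. (7). Then $e=A'z$, and
$$\|e\|_W^2=\frac{\theta(1-\rho)}{1-\theta\rho}\|z\|^2+\frac{\theta(1-2\rho)}{1-\theta\rho}z^TA'z,\qquad\sigma\|w\|^2=\delta\big(\|z\|^2+z^TA'z\big).$$
The first fraction is at most $\theta$, and the second has absolute value at most $1/\delta$. Hence Eq. (4) holds with $\eta=3\eta_0/\delta$ and $E=0$. Since $h^TPh\le\|h\|^2/\rho\le\|h\|_{\Delta^{-1}}^2$, Eq. (5) holds with $\beta=2/\delta$.

Apply Lemma 1 with $\lambda=n/(\theta^3l)$ and $p=2\lceil10(a+1)\delta^{-3}\ln l\rceil$. Its condition on $p$ holds when $c$ is small, and $\operatorname{Tr}\Delta\le l$. □

For example, let $l$ be a power of two and $n=l^j$. The dual BCH set $\{(y,y^3,\dots,y^{2j-1}):y\in\mathbb F_l\}$ of Walsh columns has coherence at most $(2j-2)/\sqrt l$ by the Weil bound.

## 4 Lower Bounds

In this section, we show how little room the preceding bounds leave.

### 4.1 Approximation Quality

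A standard example shows that the constant in Theorem 2 is optimal when $l\to\infty$, $n/l\to\infty$ and the kernel vanishes at infinity. Place at least $\lfloor n/(l+1)\rfloor$ points at each of $l+1$ sites, and move the sites apart. The matrix $K$ tends to a direct sum of $l+1$ all-ones blocks. Its $(l+1)$-st eigenvalue then tends to at least $\lfloor n/(l+1)\rfloor$, and this eigenvalue is a lower bound on $\|K-GG^T\|$ for every $G\in\mathbb R^{n\times l}$.

We next show that Eq. (1) is also sharp when the mass lies on fewer rows.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $l_0$ with the following property. Let $H$ be the Walsh matrix of order $n$, let $u\le n$ be a power of two, and let $l_0\le l\le\min\{n,u\ln u\}/2$. There is a fixed $F$ with $u$ unit rows and $n-u$ zero rows such that, with probability at least $1-\varepsilon$,*
$$\operatorname{err}(F,\Theta)\ge(1-\varepsilon)\mu(F,l)=\frac{1-\varepsilon}{1-(1-l/n)^{n/u}}.$$

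*Proof.* Put $\rho=l/n\le1/2$ and $x=n\Lambda(\rho)/u$, so that $\mu=1/(1-e^{-x})$. Convexity gives
$$l/u\le x\le(2\ln2)\,l/u\le0.7\ln u.$$
In particular, $u/\mu\ge\min\{u,l\}/2$. Both $u$ and $u/\mu$ therefore tend to infinity with $l$. Fix $\delta\in(0,1/4]$.

Form a set $S'$ by including each column independently with probability $\rho'=1-(1-\rho)^{1+\delta}$. We have $(1+\delta/2)\rho\le\rho'\le2\rho$. By Chebyshev's inequality, $|S'|\ge l$ except with probability $8/(\delta^2l)$. We can thus couple the two sets so that $S\subset S'$ with probability $1-o(1)$.

On the first $u$ rows, the Walsh columns form $u$ distinct vectors, each repeated $n/u$ times. The number $J$ of these vectors met by $S'$ is binomial with parameters $u$ and $1-e^{-(1+\delta)x}$. Its mean is at most $(1+\delta)u/\mu$, and
$$\mathbb P\{J=u\}\le\exp\big(-ue^{-(1+\delta)x}\big)\le\exp(-u^{1/8}).$$
Chebyshev's inequality now shows that, with probability $1-o(1)$,
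$$J<d:=\min\big\{u,\ \lfloor(1+2\delta)u/\mu\rfloor+1\big\}.$$

Let the first $u$ rows of $F$ be unit vectors in $\mathbb R^d$ with $F^TF=(u/d)I$, and let the other rows be zero. Such vectors exist for every $d\le u$ by the Schur–Horn theorem. On the events above, $\Theta^TF$ has at most $J<d$ distinct rows, so it has a nontrivial kernel. Therefore
$$\operatorname{err}(F,\Theta)=\frac ud\ge\frac{\mu}{1+2\delta+\mu/u}.$$
Taking $\delta$ small and then $l_0$ large proves the claim. □

Conversely, suppose $\|F_i\|\le1$ and $\|F\|_F^2\le u$. Either $\mu(F,l)\le1$, or convexity gives $n\Lambda(l/n)\le u\Lambda(1/\mu(F,l))$. In both cases $\mu(F,l)$ is at most its value in Theorem 4. Theorems 1 and 4 together prove Eq. (2).

For $u$ between $3l/\ln l$ and $6l/\ln l$, the error in Theorem 4 is $\Omega(\|F\|_F^2\log l/l)$. An argument that uses only $\|F\|_F$ therefore cannot prove the $O(n/l)$ bound for TEFM-S.

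**Remark.** The lower bound does not depend on how a QR routine completes a rank-deficient $Y$. Replacing $F$ by $(F,\alpha I_n)$ with a small $\alpha>0$ gives $Y$ rank $l$. The lost direction survives, and $\mu$ changes arbitrarily little.

### 4.2 Fixed Columns

Our last example shows that the coherence condition in Theorem 3 is within one logarithm of the best possible.

**Theorem 5.** *For every sufficiently large power of two $n$, there are a set $S$ of $l\in[n/4,n/2]$ Walsh columns with coherence at most $8/\log_2l$ and a fixed $F$ with unit rows such that, with probability $1-o(1)$,*
$$\operatorname{err}(F,DH_S)\ge\frac{n\log_2l}{16\,l}.$$

*Proof.* Choose $s=2^j$ with $\frac14\log_2n<s\le\frac12\log_2n$. Write each binary index as $c=(c_1,c_2,c_3)$, where $c_1$ and $c_2$ have $j$ bits. Take $S=\{c:c_1\cdot c_2=1\pmod 2\}$, so that $l=n(s-1)/(2s)$. For $x\ne0$,
$$\Big|\sum_{c\in S}(-1)^{x\cdot c}\Big|=\frac12\Big|\sum_c(-1)^{c_1\cdot c_2+x\cdot c}\Big|\le\frac n{2s}.$$
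The coherence is thus at most $1/(s-1)\le8/\log_2l$.

Partition the rows into $n/s$ groups of size $s$ according to $(x_2,x_3)$. Let the columns of $F$ be the indicators of these groups. Each indicator is orthogonal to every Walsh column with $c_1\ne0$, and hence to every column of $H_S$.

With probability at least $1-(1-2^{-s})^{n/s}\ge1-\exp(-\sqrt n/s)$, the signs are constant on some group. The corresponding column of $F$ is then annihilated by $H_S^TD$. The error is at least $s$, and $n/l\le4$ gives the claim. □

## 5 Conclusion

We have bounded the error of Hadamard compression by an explicit function of the row lengths, and matched this bound for the Walsh transform in the range of Theorem 4. Because sine–cosine features have unit rows, TEFM-S reaches kernel error $(1+o(1))n/l$ once $d/l^2\to\infty$, with no second transform or power iteration.

The results are asymptotic in $l$, and we have not optimized their dependence on $\varepsilon$. Two questions remain open: the exact worst case for a prescribed list of unequal nonzero row lengths, and the coherence threshold between $1/\log^2l$ and $1/\log l$.

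## References

[Ailon and Liberty, 2009] N. Ailon and E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. *Discrete & Computational Geometry*, 42, 2009.

[Bandeira et al., 2026] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

[Brailovskaya and van Handel, 2024] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34, 2024.

[Burkholder, 1973] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1, 1973.

[Camaño et al., 2025] C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.

[Chen et al., 2015] X. Chen, H. Yang, I. King, and M. R. Lyu. Training-efficient feature map for shift-invariant kernels. In *IJCAI*, 2015.

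[Chen et al., 2025] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 78, 2025.

[Cohen et al., 2016] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

[Halko et al., 2011] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

[Heidary, 2026] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

[Krahmer and Ward, 2011] F. Krahmer and R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM Journal on Mathematical Analysis*, 43, 2011.

[Lacotte et al., 2020] J. Lacotte, S. Liu, E. Dobriban, and M. Pilanci. Optimal iterative sketching methods with the subsampled randomized Hadamard transform. In *NeurIPS*, 2020.

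[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Rahimi and Recht, 2007] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[Sollich, 1999] P. Sollich. Learning curves for Gaussian processes. In *NIPS 11*, 1999.

[Tropp, 2011] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 3, 2011.

[Tropp, 2015] J. A. Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571, 2015.

[Yang, 2026a] Y. Yang. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.

[Yang, 2026b] Y. Yang. When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805, 2026.
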